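# TIME-UNIFORM ESTIMATES FOR A RESERVOIR PARTICLE FILTER WITH NON-ERGODIC AND UNSTABLE SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long time behavior of genetic type particle filters when the signal has no ergodic properties. The usual $N$-particle filter can then lose the signal with probability one. We add to it one artificial parent of mass $a$, called the reservoir, and we damp the particle weights so that the reservoir dominates the contribution of each particle. Two results are proved, for models with transition densities and for observations generated by the model.

Under a domination condition alone, with no mixing or filter stability assumption, the time averaged relative entropy error in predicting the observations is at most $a/N+\tau(a)$, where $\tau$ is an explicit tail term. The order $a/N$ is optimal among methods that learn each signal transition from $N$ simulations. If, in addition, a crude tracker of the signal satisfies a drift condition and the transitions satisfy a local Doeblin condition, then the filter itself is approximated uniformly in time, at the price of a factor $(\log N)^2$. This gives time-uniform mean square errors of order $1/N$, up to logarithms, for all detectable linear systems and their bounded nonlinear perturbations, when the noise densities decay exponentially and that of the signal noise is locally bounded below. The signal may be exponentially unstable and only partially observed.

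**Key words.** Particle filters, Feynman-Kac semigroups, uniform estimates, relative entropy, detectability, propagation of chaos.

**AMS subject classifications.** 60G35, 65C35, 60K35, 93E11.

## 1. Introduction

This paper deals with genetic type particle approximations of the nonlinear filtering equation. In tracking, navigation and robotics these algorithms are expected to run indefinitely with a fixed number $N$ of particles. The signal is typically a random walk, an integrated random walk, or an unstable dynamical system. It has no invariant probability, and only some of its coordinates are observed.

The time-uniform theory was built for a different situation. Since the work of Del Moral and Guionnet [6], uniform estimates have been derived from the stability of the limiting Feynman-Kac semigroup. The article of Del Moral, Doucet and Peters [4], which is our starting point, displays the mechanism clearly. It computes the term of order $1/N$ in the law of $q$ particles, and controls it by the quantity

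$$q^2\sum_{p\le n}\beta(P_{p,n})\ \eta_p\big(R_{p,n}(1)^2\big).\tag{1.1}$$

The second factor in the sum measures the sampling error made at time $p$. The Dobrushin coefficient $\beta(P_{p,n})$ measures what remains of it at time $n$. Both are bounded in [4] under a global Doeblin condition.

On noncompact spaces, the asymptotic variance is controlled in [8, 19], and time averaged consistency is deduced in [18] from filter stability and tightness assumptions. Uniform estimates at finite $N$ are given in [2] for Gaussian models, and in [20] under Lyapunov conditions. The perturbation theory of [5] covers a whole time interval with a population that grows logarithmically with its length. Non-ergodic signals are treated in [9, 11, 14], by truncating the filter around the current observation. These works require observations that locate the whole state, together with conditions on the size or the tails of the noises. To our knowledge, no time-uniform rate is known for a general class of unstable, partially observed, nonlinear signals. For the usual algorithm none can hold (Proposition 4.2).

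Our approach rests on two remarks about (1.1). Once it is averaged over the observations, the second factor can be bounded using only upper bounds on the densities. The first factor can be replaced by an entropy balance: whenever an approximate filter mispredicts an observation, its relative entropy to the exact filter decreases by the same amount on average. We modify the algorithm so that the sampling step creates only a small amount of entropy, *however wrong the current approximation is*. The prediction errors are then small on average, for stable and unstable filters alike. We then show that, for detectable models, the error on the filter is controlled by the prediction errors of the last $O(\log N)$ steps.

Several ingredients are known.

- The entropy balance for exact filters is due to Clark, Ocone and Coumarbatch [3]. Boyen and Koller [1] used relative entropy to study approximate filters under mixing.
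- Prediction without mixing is studied for finite memory predictors in [15, 21]. Van Handel [17] relates the merging of predictions to filter stability.
- Injecting fresh particles is a common heuristic in robot localization [12, 16].
- Lemma 2.2 is the exchangeability argument behind the risk bound for Laplace's add-one estimator; see [13].
- The pairing of two paths in Proposition 2.4 follows [7, 10].

The plan of the paper is the following. Subsections 1.1 and 1.2 present the algorithm and the two main theorems, and Subsection 1.3 applies them to two classes of models. Section 2 contains the preliminary estimates. The main results are proved in Section 3. Section 4 shows that the order $a/N$ is optimal and that the usual algorithm fails.

### 1.1. Description of the models

Let $E$ and $F$ be standard Borel spaces with $\sigma$-finite measures $dx$ and $dy$. We identify absolutely continuous measures with their densities. The signal $(X_n)_{n\ge0}$ is a Markov chain on $E$, with initial law $\eta_0$ and transition densities $m_n(x,x')$. Given the signal, the observations $Y_n\in F$ are independent, with densities $g_n(X_n,\cdot)$. Thus

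$$k_n(x;y,x')=g_n(x,y)\,m_{n+1}(x,x')$$

is the density of $(Y_n,X_{n+1})$ given $X_n=x$. We write $\nu k_n=\int\nu(dx)\,k_n(x;\cdot)$.

Given $(Y_0,\dots,Y_{n-1})$, let $\eta_n$ be the law of $X_n$ and $\ell_n$ the density of $Y_n$. Let $\widehat\eta_n$ be the law of $X_n$ given $(Y_0,\dots,Y_n)$. Bayes' rule reads

$$\eta_nk_n(Y_n,x')=\ell_n(Y_n)\,\eta_{n+1}(x').\tag{1.2}$$

An object with index $n$ is called *predictable* if it is a jointly measurable function of its arguments and of the past record $(y_0,\dots,y_{n-1})$. This dependence is left implicit, and pointwise conditions are required for every record. Our standing assumption is the following.

**(D)** There are predictable probability densities $\lambda_n(y,x')=\lambda_n(y)\lambda_n(x'|y)$ on $F\times E$, with finite values, and predictable functions $\omega_n:E\to[1,\infty)$, such that
$$k_n(x;y,x')\le\omega_n(x)\,\lambda_n(y,x')\qquad\text{for all }x,y,x'.$$

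One should think of $\lambda_n$ as a heavy tailed density centered at a rough estimate of $(Y_n,X_{n+1})$. It need not be close to the exact law.

Fix $N\ge2$ and $a\in[1,N]$, and put

$$\chi_n=1\wedge(a/\omega_n),\qquad G_n(x)=\chi_n(x)\,g_n(x,Y_n).$$

By (D), we have

$$\chi_n(x)\,k_n(x;\cdot)\le a\lambda_n\qquad\text{for every }x\in E.\tag{1.3}$$

The particles $\xi^1_n,\dots,\xi^N_n$ are drawn independently from a law $\mu^N_n$. We start from $\mu_0^N=\eta_0$ and set

$$\begin{gathered}\pi^N_n(y,x')=\frac1{N+a}\Big(\sum_{i=1}^N\chi_n(\xi^i_n)\,k_n(\xi^i_n;y,x')+a\lambda_n(y,x')\Big),\\ \ell^N_n(y)=\int\pi_n^N(y,x')\,dx',\qquad\mu^N_{n+1}=\frac{\pi^N_n(Y_n,\cdot)}{\ell^N_n(Y_n)}.\end{gathered}\tag{1.4}$$

The last denominator vanishes only if $\lambda_n(Y_n)=0$. This has probability zero, and we then take $\mu^N_{n+1}=\lambda_n(\cdot|Y_n)$.

This is a selection/mutation algorithm with $N+1$ parents. A new particle selects $\xi_n^i$ with weight $G_n(\xi^i_n)$, and then moves according to $m_{n+1}$. Or it selects the *reservoir* with weight $a\lambda_n(Y_n)$, and is then drawn from $\lambda_n(\cdot|Y_n)$. The number of particles, and of draws per step, is fixed.

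The occupation measures and their updated versions are

$$\eta^N_n=\frac1N\sum_{i=1}^N\delta_{\xi^i_n},\qquad\widehat\eta^N_n(f)=\frac{\eta^N_n(G_nf)}{\eta^N_n(G_n)},$$

with $\widehat\eta^N_n=\eta_n^N$ if the denominator vanishes. From (1.3) we get $a\lambda_n\le(N+a)\pi_n^N\le(N+1)a\lambda_n$, and therefore

$$\pi^N_n\ge\frac{a\lambda_n}{N+a},\qquad\mu^N_{n+1}\le(N+1)\,\lambda_n(\cdot|Y_n).\tag{1.5}$$

We realize $\xi_n$ as a measurable function of $(Y_0,\dots,Y_{n-1})$ and of random seeds $\zeta_0,\dots,\zeta_n$. The seeds are independent of each other and of $(X,Y)$. We put $\mathcal F_n=\sigma(Y_p,\zeta_p:p<n)$. The symbol $\mathbb E$ integrates over everything, whereas $\mathbb E_y$ integrates over the seeds, for a fixed record $y$.

### 1.2. Statement of main results

For a probability $u$ and a measure $v$ of mass at most one, let $\mathrm{Ent}(u|v)=\int\log(du/dv)\,du\in[0,\infty]$, with the value $\infty$ unless $u\ll v$. All our estimates are expressed in terms of

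$$\tau(a)=\sup_{n\ge0}\mathbb E\log^+\frac{\omega_n(X_n)}a,\qquad\delta=\frac aN+\tau(a),\qquad\theta=\frac{N+a}{N+1}.$$

The tail term $\tau(a)$ involves the true signal only, and not the particles. Note that $\log\theta\le a/N$. The likelihood and its particle estimate are

$$Z_n=\prod_{p<n}\ell_p(Y_p),\qquad Z^N_n=\prod_{p<n}\ell_p^N(Y_p).$$

**Theorem 1.1.** *Assume (D). For every $n\ge1$ we have*

$$\frac1n\sum_{p<n}\mathbb E\,\mathrm{Ent}(\ell_p|\ell^N_p)\le\log\theta+\tau(a)\le\delta,\qquad\mathbb E\Big|\log\frac{Z^N_n}{Z_n}\Big|\le n\delta+1.\tag{1.6}$$

*If $\omega_p\le a$ for all $p$, then for every record $y$ with $Z_n>0$ we also have*

$$\mathbb E_y\big(Z_n/Z^N_n\big)\le\theta^n.\tag{1.7}$$

The mass of $\ell^N_p$ is at most one, and normalizing it can only decrease the entropy in (1.6).

The link with (1.1) is easy to see when $\omega_p\le a$. Let $h(x)$ be the density of $(Y_p,\dots,Y_{n-1})$ given $X_p=x$, so that $R_{p,n}(1)=h/\eta_p(h)$ in the notation of [4]. By (D), $h(x)$ is at most $a$ times a probability density in $y$ that does not depend on $x$. Hence

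$$\mathbb E\,\eta_p\big(R_{p,n}(1)^2\big)=\mathbb E\int\frac{\eta_p(h^2)}{\eta_p(h)}\,dy\le a.$$

Theorem 1.1 is a nonasymptotic counterpart of this bound.

To approximate the filter itself we use two more conditions. They involve predictable functions $V_n:E\to[1,\infty)$.

**(L)** There are $\rho\in(0,1)$ and $b<\infty$ such that, for all $n$ and $x$,
$$\iint k_n(x;y_n,x')\,V_{n+1}(x')\,dy_n\,dx'\le\rho V_n(x)+b.$$
Moreover, $\eta_0(V_0)\le b$ and $\mathbb E\int\lambda_n(x'|Y_n)V_{n+1}(x')\,dx'\le b$ for all $n$.

**(M)** For every $r<\infty$ there is $c(r)\in(0,1)$ such that, for all $n$,
$$m_{n+1}(x,\bar x')\,m_{n+1}(\bar x,x')\ge c(r)\,m_{n+1}(x,x')\,m_{n+1}(\bar x,\bar x')$$
whenever $V_n(x)$, $V_n(\bar x)$, $V_{n+1}(x')$ and $V_{n+1}(\bar x')$ are all at most $r$.

It is essential that $V_{n+1}$ may depend on $y_n$. Typically $V_n(x)$ is the distance from $x$ to the output of a crude tracker. Then (L) says that the *tracking error* is stable, which is compatible with an unstable signal. Condition (M) is a local Doeblin condition. No lower bound on the likelihoods $g_n$ is needed.

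**Theorem 1.2.** *Assume (D), (L) and (M). There is a constant $C$, depending only on $\rho$, $b$ and $c(\cdot)$, such that for all $N\ge2$ and $a\in[1,N]$,*

$$\sup_{n\ge0}\ \mathbb E\,\mathrm{Ent}(\eta_n|\mu^N_n)\le C(\log N)^2\,\delta.\tag{1.8}$$

*For all predictable functions $f_n:E\to[0,1]$,*

$$\sup_{n\ge0}\ \mathbb E\Big(\big|\eta^N_n(f_n)-\eta_n(f_n)\big|^2+\big|\widehat\eta^N_n(f_n)-\widehat\eta_n(f_n)\big|^2\Big)\le C(\log N)^2\,\delta.\tag{1.9}$$

*Finally, for $q\le N$, the law $\mathbb P^{(q,N)}_n$ of $(\xi^1_n,\dots,\xi^q_n)$ given the observations satisfies*

$$\sup_{n\ge0}\ \mathbb E\,\mathrm{Ent}\big(\eta_n^{\otimes q}\,\big|\,\mathbb P^{(q,N)}_n\big)\le Cq(\log N)^2\,\delta.\tag{1.10}$$

These bounds are averages over observations generated by the model. They concern the modified algorithm (1.4), which must be supplied with $(\lambda_n,\omega_n)$. We have not tried to optimize the logarithmic factors.

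### 1.3. Two classes of models

#### 1.3.1. Bounded densities

Suppose that $dx$ and $dy$ are probabilities, and that $g_n\le\bar g$ and $m_n\le\bar m$. Then (D) holds with $\lambda_n=1$ and $\omega_n=\bar g\bar m$. For $a=\bar g\bar m\le N$, the average prediction error is at most $(a-1)/(N+1)$, whatever the time horizon.

If $E$ has $S\le N$ points, we may take $\lambda_n=S^{-1}\sum_xk_n(x;\cdot)$ and $\omega_n=a=S$. The bound $(S-1)/(N+1)$ then holds for every hidden Markov model with $S$ states.

In both cases the signal may be reducible, periodic, or arbitrarily slowly mixing, and the exact filter need not forget its initial condition.

#### 1.3.2. Detectable systems

Consider the model

$$X_{n+1}=A_n(X_n)+W_n\in\mathbb R^d,\qquad Y_n=H_n(X_n)+W'_n\in\mathbb R^{d'}.\tag{1.11}$$

The maps $A_n,H_n$ are measurable. The sequences $(W_n)$ and $(W_n')$ are i.i.d., and independent of each other and of $X_0$. We assume the following, for some choice of norms.

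**(A)** There are $L\ge1$, $\rho_0\in(0,1)$, and matrices $K_n$ of norm at most $L$, such that for all $n,x,z$,
$$\begin{gathered}|H_n(x)-H_n(z)|\le L(1+|x-z|),\\ |(A_n-K_nH_n)(x)-(A_n-K_nH_n)(z)|\le\rho_0|x-z|+L.\end{gathered}$$
The two noises have densities bounded by $Le^{-|w|/L}$, and $\mathbb Ee^{|X_0|/L}<\infty$.

The displayed conditions hold whenever $A_n$ and $H_n$ are uniformly bounded perturbations of a detectable pair of matrices $(A,H)$. Indeed, detectability means that $A-KH$ has spectral radius less than one for some $K$, and this matrix is then a strict contraction in a suitable norm. The matrix $A$ may have arbitrarily large eigenvalues, and $H$ may have rank one.

As a tracker we use the observer

$$z_0=0,\qquad z_{n+1}=A_n(z_n)+K_n\big(y_n-H_n(z_n)\big).$$

With $s=d+d'+4$, we set

$$\begin{gathered}\lambda_n(y_n)\propto(1+|y_n-H_n(z_n)|)^{-d'-2},\qquad\lambda_n(x'|y_n)\propto(1+|x'-z_{n+1}|)^{-d-2},\\ \omega_n(x)=C_0(1+|x-z_n|)^s.\end{gathered}$$

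**Corollary 1.3.** *Assume (A). Then (D) holds for a suitable constant $C_0$. Take $a=(\log N)^{s+1}$, with $N$ large enough that $1\le a\le N$. Then*
$$\delta\le C(\log N)^{s+1}/N.$$
*If, in addition, the density of $W_n$ is bounded away from zero on bounded sets, then the left-hand sides of (1.8) and (1.9) are at most*
$$C(\log N)^{s+3}/N.$$
*The constants depend on the model, but not on $N$.*

The power of $N$ cannot be improved, since $\eta^N_0(f)$ already has variance $\mathrm{Var}_{\eta_0}(f)/N$.

## 2. Preliminary results

### 2.1. Entropy and Hellinger inequalities

For finite measures $u,v$ on the same space, put $h(u,v)^2=\int(\sqrt{du}-\sqrt{dv})^2$. Let $\bar u=u/u(1)$, where $\bar u$ is an arbitrary probability if $u=0$. The triangle inequality in $\mathbb L_2$ gives

$$\big|\sqrt{u(1)}-\sqrt{v(1)}\big|\le h(u,v),\qquad\sqrt{u(1)}\ h(\bar u,\bar v)\le2h(u,v),\tag{2.1}$$

$$h(u,v)\le\big|\sqrt{u(1)}-\sqrt{v(1)}\big|+\sqrt{u(1)\wedge v(1)}\ h(\bar u,\bar v).\tag{2.2}$$

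We also use three standard facts. First, $h(u,v)^2\le\int|du-dv|$. Second, $\|u-v\|_{\rm tv}\le h(u,v)$ for probabilities, where $\|u-v\|_{\rm tv}=\sup_B|u(B)-v(B)|$. Third,

$$h(u,v)^2\le\mathrm{Ent}(u|v)\qquad\text{if }v(1)\le u(1)=1.\tag{2.3}$$

The next lemma is a form of a classical converse to (2.3).

**Lemma 2.1.** *For probabilities $u\ll v$ and any $B\ge1$,*
$$\mathrm{Ent}(u|v)\le(2+\log B)\,h(u,v)^2+\int\log^+\Big(\frac1B\frac{du}{dv}\Big)\,du.$$

**Proof.** We claim that, for $t\ge0$,
$$2t^2\log t-t^2+1\le(2+2\log^+t)(t-1)^2.$$
On $(0,1]$, the right side minus the left side has derivative $4(t-1-t\log t)\le0$, and it vanishes at $1$. On $[1,\infty)$ the claim reads $2(2t-1)\log t\le(t-1)(3t-1)$. These two sides agree to first order at $1$, and their second derivatives are $4/t+2/t^2$ and $6$. This proves the claim.

Take $t^2=du/dv$ and integrate against $v$. To conclude, use $\log^+t^2\le\log B+\log^+(t^2/B)$, and note that $(t-1)^2\le t^2$ when $t^2>B$. ∎

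### 2.2. Inverse moment estimates

**Lemma 2.2.** *Let $U_1,\dots,U_N$ be i.i.d. with values in $[0,c]$, where $0<c<\infty$. Then*
$$\mathbb E\,\frac{\mathbb E(U_1)}{U_1+\dots+U_N+c}\le\frac1{N+1}.$$

**Proof.** Let $U_0$ be another independent copy. The left side equals $\mathbb E[U_0/(U_1+\dots+U_N+c)]$. This is at most $\mathbb E[U_0/(U_0+\dots+U_N)]$, with $0/0=0$. By exchangeability, the last quantity is at most $1/(N+1)$. ∎

In the rest of this section we fix $n\ge0$, $T\ge1$ and $t=n+T$. We freeze $\mathcal F_n$, and we regard $y=(y_n,\dots,y_{t-1})$ as a free variable. The expectation $\mathbb E_y$ then bears on the seeds $\zeta_p$ with $p\ge n$. For $n\le p<t$, put

$$Q_{p+1}(x,dx')=G_p(x)\,m_{p+1}(x,x')\,dx',\qquad\Lambda_{p+1}(dx')=a\lambda_p(y_p,x')\,dx'.$$

By (1.3), $Q_{p+1}(x,\cdot)\le\Lambda_{p+1}$ for every $x$. Let $Q_{p,t}=Q_{p+1}\cdots Q_t$ be the Feynman-Kac semigroup, with $Q_{t,t}=Id$. The unnormalized particle measures

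$$\gamma^N_{n,p}=\mu^N_p\prod_{n\le j<p}\ell^N_j(y_j)$$

satisfy, by (1.4),

$$\gamma^N_{n,p+1}=\frac{\gamma^N_{n,p}(1)}{N+a}\Big(\sum_{i=1}^NQ_{p+1}(\xi^i_p,\cdot)+\Lambda_{p+1}\Big).\tag{2.4}$$

**Proposition 2.3.** *If $f\ge0$ is bounded and $\mu^N_nQ_{n,t}(f)>0$, then*

$$\mathbb E_y\,\frac{\mu^N_nQ_{n,t}(f)}{\gamma^N_{n,t}(f)}\le\theta^T.\tag{2.5}$$

*In addition,*

$$\int\mathbb E_y\,h\big(\gamma^N_{n,t},\mu^N_nQ_{n,t}\big)^2\,dy\le\frac{2Ta}N.\tag{2.6}$$

**Proof.** Put $u_p=\gamma^N_{n,p}Q_{p,t}(f)$ and $c_p=\Lambda_{p+1}Q_{p+1,t}(f)$. The number $c_p$ is finite, and it bounds the function $Q_{p,t}(f)$. Since $u_n>0$, every $c_p$ is positive. By (2.4), every $u_p$ is then positive, and

$$\frac{u_p}{u_{p+1}}=(N+a)\,\frac{\mu^N_pQ_{p,t}(f)}{\sum_iQ_{p,t}(f)(\xi^i_p)+c_p}.$$

By Lemma 2.2, the conditional expectation of this ratio given the seeds $(\zeta_j)_{j<p}$ is at most $\theta$. Taking the product over $p$ proves (2.5).

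The same argument applies when the integral of $f$ is replaced by the value of the density at a point $x$. At the last step one uses $c_{t-1}=a\lambda_{t-1}(y_{t-1},x)$ and (1.3). Write $v=\mu_n^NQ_{n,t}$. We obtain $\mathbb E_y[v(x)/\gamma^N_{n,t}(x)]\le\theta^T$ wherever $v(x)>0$. By Jensen's inequality,

$$\mathbb E_y\sqrt{v(x)\,\gamma^N_{n,t}(x)}\ge\theta^{-T/2}\,v(x).$$

Next, taking expectations in (2.4) and iterating, we find that

$$\mathbb E_y\,\gamma^N_{n,t}(1)\le v(1)+\frac1{N+a}\sum_{p=n}^{t-1}\mathbb E_y\big[\gamma^N_{n,p}(1)\big]\ \Lambda_{p+1}Q_{p+1,t}(1).$$

Integrate over $y_{t-1},\dots,y_n$, in this order. Each $\chi_jk_j$ and each $\ell_j^N$ has mass at most one, and $a\lambda_p$ has mass $a$. So each term of the sum has integral at most $a$, and $I=\int v(1)\,dy\le1$. Expanding the square, we see that the left side of (2.6) is at most

$$2I(1-\theta^{-T/2})+\frac{Ta}{N+a}\le T\log\theta+\frac{Ta}N\le\frac{2Ta}N.\qquad∎$$

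### 2.3. A contraction property of tensor product semigroups

The next proposition says that two Feynman-Kac flows merge along those records which are plausible for *both* of them.

**Proposition 2.4.** *Assume (L) and (M). There are $C,\alpha>0$, depending only on $\rho$, $b$ and $c(\cdot)$, with the following property. For any probabilities $\nu,\nu'$ on $E$, the measures $u=\nu Q_{n,t}$ and $v=\nu'Q_{n,t}$ satisfy*

$$\int\big(u(1)\wedge v(1)\big)\,h(\bar u,\bar v)^2\,dy\le Ce^{-\alpha T}\big(\nu(V_n)+\nu'(V_n)\big).$$

**Proof.** Define $\kappa>0$ by $2e^\kappa-1=1/\rho$. Put $r=1\vee(16b/(\rho\kappa))$ and $c=c(r)$. For a path $(x_n,\dots,x_t)$, let $J$ be the number of indices $p\in\{n+1,\dots,t\}$ with $V_p(x_p)>r$. Consider the path measure

$$\Gamma_\nu(dx_n,\dots,dx_t)=\nu(dx_n)\prod_{n\le p<t}Q_{p+1}(x_p,dx_{p+1}).$$

Its last marginal is $u$.

We first show that $J$ is rarely large. For any number $V\ge1$,
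$$e^{\kappa1_{\{V>r\}}}(r+V)\le r+V+2(e^\kappa-1)V=r+V/\rho.$$
Hence, by (L),
$$\iint k_p(x;y_p,x')\,e^{\kappa1_{\{V_{p+1}(x')>r\}}}\big(r+V_{p+1}(x')\big)\,dy_p\,dx'\le r+V_p(x)+\frac b\rho\le e^{\kappa/16}\big(r+V_p(x)\big).$$
We iterate this bound, and use $\chi_p\le1$ and Markov's inequality. This gives

$$\int\Gamma_\nu(J>T/8)\,dy\le2e^{-\kappa T/16}\,\nu(V_n).\tag{2.7}$$

Now fix $y$. The operator $Q_{p+1}^{\otimes2}$ maps bounded antisymmetric functions on $E^2$ to bounded antisymmetric functions. For fixed $(x,\bar x)$, the function
$$\big[m_{p+1}(x,x')\,m_{p+1}(\bar x,\bar x')\big]\wedge\big[m_{p+1}(x,\bar x')\,m_{p+1}(\bar x,x')\big]$$
is symmetric in $(x',\bar x')$. Its integral against an antisymmetric function $\varphi$ is zero, so we may subtract it from the product density when computing $Q_{p+1}^{\otimes2}\varphi$. Let $I_p(x,\bar x,x',\bar x')$ be the indicator of the event that $V_p(x)$, $V_p(\bar x)$, $V_{p+1}(x')$ and $V_{p+1}(\bar x')$ are at most $r$. Condition (M) then yields

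$$\big|Q^{\otimes2}_{p+1}\varphi(x,\bar x)\big|\le\iint Q_{p+1}(x,dx')\,Q_{p+1}(\bar x,d\bar x')\,(1-c)^{I_p}\,|\varphi(x',\bar x')|.$$

Iterate this inequality, starting from $\varphi(x,\bar x)=f(x)-f(\bar x)$ with $0\le f\le1$. We get

$$|u(f)v(1)-u(1)v(f)|\le(\Gamma_\nu\otimes\Gamma_{\nu'})\Big((1-c)^{\sum_pI_p}\Big).$$

Suppose that both paths have $J\le T/8$. Then there are at most $T/4$ exceptional indices in $\{n+1,\dots,t\}$, and each affects at most two transitions. So $\sum_pI_p\ge T/2-1$. When $u(1)v(1)>0$, it follows that

$$\|\bar u-\bar v\|_{\rm tv}\le(1-c)^{T/2-1}+\frac{\Gamma_\nu(J>T/8)}{u(1)}+\frac{\Gamma_{\nu'}(J>T/8)}{v(1)}.$$

Multiply by $u(1)\wedge v(1)$ and integrate over $y$. The result follows from (2.7), $\int u(1)\,dy\le1$, and $h(\bar u,\bar v)^2\le2\|\bar u-\bar v\|_{\rm tv}$. ∎

## 3. Uniform estimates

We may assume that $\tau(a)<\infty$, except in (1.7), where it is zero anyway. Throughout this section we write

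$$D_n=\mathbb E\,\mathrm{Ent}(\eta_n|\mu^N_n),\qquad P_n=\mathbb E\,\mathrm{Ent}(\ell_n|\ell^N_n).$$

These are the filtering error and the prediction error. Both are nonnegative, and $D_0=0$.

### 3.1. Prediction errors

**Proposition 3.1.** *Under (D), for every $n\ge0$,*

$$D_{n+1}+P_n\le D_n+\log\theta+\tau(a).\tag{3.1}$$

**Proof.** By induction we may assume that $D_n<\infty$. Given $\mathcal F_n$, the pair $(Y_n,X_{n+1})$ has density $\eta_nk_n$ and is independent of $\xi_n$. By (1.2) and (1.4),

$$P_n+D_{n+1}=\mathbb E\log\frac{\eta_nk_n}{\pi^N_n}(Y_n,X_{n+1}).$$

Let $\nu(dx)=\chi_n(x)\mu^N_n(dx)$, and split the logarithm as
$$\log\frac{\eta_nk_n}{\nu k_n}+\log\frac{\nu k_n}{\pi^N_n}.$$
Relative entropy decreases under Markov kernels. So the first term has expectation

$$\mathbb E\,\mathrm{Ent}(\eta_nk_n|\nu k_n)\le\mathbb E\,\mathrm{Ent}(\eta_n|\nu)=D_n+\mathbb E\log\frac1{\chi_n(X_n)}\le D_n+\tau(a).\tag{3.2}$$

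For the second term, condition on $\mathcal F_n$ and on $(Y_n,X_{n+1})=(y,x')$. Almost surely $\lambda_n(y,x')>0$. The variables $\chi_n(\xi^i_n)k_n(\xi^i_n;y,x')$ are i.i.d., have mean $\nu k_n(y,x')$, and are bounded by $a\lambda_n(y,x')$. By Lemma 2.2, the ratio $\nu k_n/\pi^N_n$ has conditional expectation at most $\theta$. By Jensen's inequality, its logarithm has expectation at most $\log\theta$. ∎

**Proof of Theorem 1.1.** Summing (3.1) gives the first bound in (1.6). Equivalently, $\mathbb E\log(Z_n/Z^N_n)\le n(\log\theta+\tau(a))$.

Each $\ell_p^N$ has mass at most one, so $\mathbb E(Z^N_n/Z_n)\le1$. The second bound now follows from the inequality $|\log z|\le-\log z+z$, valid for $z>0$.

If $\omega_p\le a$ for all $p$, then $\chi_p=1$ and $Z_n=\eta_0Q_{0,n}(1)$. Thus (1.7) is (2.5) with $f=1$, on the time interval $[0,n]$. ∎

### 3.2. Filtering errors

Proposition 2.4 only compares two flows on records that are plausible for both. The prediction errors measure how far the true records are from being plausible for the particle filter. This leads to the key estimate.

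**Proposition 3.2.** *Assume (D), (L) and (M). There is a constant $C_1$, depending only on $\rho$, $b$ and $c(\cdot)$, such that for $T=\lceil C_1\log N\rceil$ and every $n\ge0$,*

$$\mathbb E\,h(\eta_{n+T},\mu^N_{n+T})^2\le16\sum_{p=n}^{n+T-1}P_p+160\,T\delta.\tag{3.3}$$

**Proof.** Let $t=n+T$. We consider four measures on $E$, which depend on $\mathcal F_n$, on the seeds, and on the free variable $y=(y_n,\dots,y_{t-1})$:

$$u^0=\eta_t\prod_{n\le p<t}\ell_p(y_p),\qquad u^1=\eta_nQ_{n,t},\qquad u^2=\mu^N_nQ_{n,t},\qquad u^3=\gamma^N_{n,t}.$$

The mass $u^0(1)$ is the density of $(Y_n,\dots,Y_{t-1})$ given $\mathcal F_n$ and all the seeds. For such families of measures, put

$$d(u,v)^2=\mathbb E\int h(u,v)^2\,dy,\qquad d_0(u,v)^2=\mathbb E\int\big(\sqrt{u(1)}-\sqrt{v(1)}\big)^2\,dy.$$

Both satisfy the triangle inequality, and $d_0\le d$ by (2.1). We make four comparisons.

First, $u^0$ is obtained from $u^1$ by replacing each $\chi_p$ by $1$. Hence $u^1\le u^0$, and

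$$d(u^0,u^1)^2\le\mathbb E\Big(1-\prod_{n\le p<t}\chi_p(X_p)\Big)\le T\tau(a).$$

Second, $d(u^2,u^3)^2\le2Ta/N$ by (2.6).

Third, $u^3(1)$ is a density in $y$ of mass at most one. By (2.3),

$$d_0(u^0,u^3)^2\le\mathbb E\sum_{n\le p<t}\log\frac{\ell_p(Y_p)}{\ell^N_p(Y_p)}=\sum_{n\le p<t}P_p.$$

Fourth, (L) gives $\mathbb E\,\eta_n(V_n)\le b/(1-\rho)$. Together with (1.5), it also gives $\mathbb E\,\mu^N_n(V_n)\le(N+1)b$. By (2.2) and Proposition 2.4, we can therefore choose $C_1$ so that

$$d(u^1,u^2)\le d_0(u^1,u^2)+N^{-1/2}.$$

Now $d_0(u^1,u^2)\le d(u^0,u^1)+d_0(u^0,u^3)+d(u^2,u^3)$. Combining the four comparisons, we obtain

$$d(u^0,u^3)\le2\sqrt{T\tau(a)}+2\sqrt{2Ta/N}+\Big(\sum_{n\le p<t}P_p\Big)^{1/2}+N^{-1/2}.$$

Since $1/N\le\delta$, this implies $d(u^0,u^3)^2\le4\sum_{n\le p<t}P_p+40\,T\delta$. Finally, by (2.1),

$$\mathbb E\,h(\eta_t,\mu^N_t)^2=\mathbb E\int u^0(1)\,h(\bar u^0,\bar u^3)^2\,dy\le4\,d(u^0,u^3)^2.\qquad∎$$

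The reservoir also lets us return from the Hellinger distance to the entropy.

**Lemma 3.3.** *Assume (D), and let $L_N=2+\log(2N^2)$. For every $n\ge0$,*
$$D_{n+1}\le L_N\,\mathbb E\,h(\eta_{n+1},\mu^N_{n+1})^2+\delta.$$

**Proof.** We apply Lemma 2.1 with $B=N(N+a)\le2N^2$. By (1.2), (1.4) and (1.5),

$$\frac1B\,\frac{\eta_{n+1}}{\mu^N_{n+1}}(X_{n+1})\le\frac{\eta_nk_n}{a\lambda_n}(Y_n,X_{n+1})\times\frac{\ell^N_n(Y_n)}{N\ell_n(Y_n)}.$$

The second factor has expectation at most $1/N$, and so has its $\log^+$. For the first factor, the convexity of $z\mapsto z\log^+z$ and (D) give

$$\iint\eta_nk_n\log^+\frac{\eta_nk_n}{a\lambda_n}\le\int\eta_n(dx)\iint k_n(x;\cdot)\log^+\frac{k_n(x;\cdot)}{a\lambda_n}\le\eta_n\Big(\log^+\frac{\omega_n}a\Big).$$

The remainder term in Lemma 2.1 thus has expectation at most $\tau(a)+1/N\le\delta$. ∎

**Proof of Theorem 1.2.** Let $T$ be as in Proposition 3.2. By (3.1), all the $D_n$ are finite, and

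$$\sum_{p=n}^{n+T-1}P_p\le D_n-D_{n+T}+T\delta.$$

Insert this bound in (3.3) and apply Lemma 3.3. We get
$$D_{n+T}\le16L_N(D_n-D_{n+T})+177\,L_NT\delta,$$
that is,

$$D_{n+T}\le\frac{16L_N\,D_n+177\,L_NT\delta}{16L_N+1}.$$

The right side is a convex combination of $D_n$ and $177L_NT\delta$. For $n<T$, (3.1) gives $D_n\le T\delta$. By induction, $D_n\le177L_NT\delta$ for every $n$. This proves (1.8).

The measure $\mathbb P_n^{(q,N)}$ is the average of $(\mu^N_n)^{\otimes q}$ over the seeds. By convexity of the entropy, the expectation in (1.10) is at most $qD_n$.

It remains to prove (1.9). Conditional independence and Pinsker's inequality give

$$\mathbb E\big|\eta^N_n(f_n)-\eta_n(f_n)\big|^2\le\frac1{4N}+\frac{D_n}2.$$

For the updated measures, associate with a finite measure $\nu$ on $E$ the density $\nu^*$ on $F\times\{0,1\}$ given by
$$\nu^*(y,1)=\nu\big(g_n(\cdot,y)f_n\big),\qquad\nu^*(y,0)=\nu\big(g_n(\cdot,y)(1-f_n)\big).$$
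This is the image of $\nu$ under a Markov kernel. By (2.3) and (3.2),
$$\mathbb E\,h\big(\eta_n^*,(\chi_n\mu^N_n)^*\big)^2\le D_n+\tau(a).$$

Given $\mathcal F_n$, the variable $U=(\chi_n\eta^N_n)^*(y,j)$ is an average of $N$ i.i.d. variables with values in $[0,a\lambda_n(y)]$. Their mean is $\bar U=(\chi_n\mu_n^N)^*(y,j)$. If $\bar U=0$ then $U=0$, and otherwise
$$\mathbb E\big[(\sqrt U-\sqrt{\bar U})^2\,\big|\,\mathcal F_n\big]\le\frac{\mathrm{Var}(U|\mathcal F_n)}{\bar U}\le\frac{a\lambda_n(y)}N.$$
Summing over $j$ and integrating over $y$, we find $\mathbb E\,h((\chi_n\eta^N_n)^*,(\chi_n\mu^N_n)^*)^2\le2a/N$.

Finally, apply the second inequality of (2.1) on $\{0,1\}$, for each fixed $y$. This yields

$$\mathbb E\big|\widehat\eta^N_n(f_n)-\widehat\eta_n(f_n)\big|^2\le4\,\mathbb E\,h\big(\eta_n^*,(\chi_n\eta^N_n)^*\big)^2\le8D_n+16\delta.$$

Now (1.9) follows from (1.8). ∎

### 3.3. Detectable systems

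**Proof of Corollary 1.3.** Put $v_n(x)=1+|x-z_n|$. For given $(x,y_n,x')$, write $w=x'-A_n(x)$ and $w'=y_n-H_n(x)$. By (A) and the definition of the observer,

$$\begin{aligned}|y_n-H_n(z_n)|&\le Lv_n(x)+|w'|,\\ |x'-z_{n+1}|&\le\rho_0|x-z_n|+L+|w|+L|w'|.\end{aligned}\tag{3.4}$$

It follows that $1/\lambda_n(y_n,x')\le Cv_n(x)^s(1+|w|+|w'|)^s$. Since $k_n(x;y_n,x')\le L^2e^{-(|w|+|w'|)/L}$, condition (D) holds for a large enough $C_0$.

Iterating (3.4) along the true signal gives
$$|X_n-z_n|\le|X_0|+\sum_{p<n}\rho_0^{\,n-1-p}\big(L+|W_p|+L|W'_p|\big).$$
The right side has an exponential moment that is bounded in $n$. So $\mathbb P(v_n(X_n)>x)\le Ce^{-x/C}$ for all $n$ and $x$, and

$$\tau(a)\le s\int_{(a/C_0)^{1/s}}^\infty Ce^{-x/C}\,\frac{dx}x\le C'\exp\big(-a^{1/s}/C'\big).$$

For $a=(\log N)^{s+1}$ this is $O(1/N)$, which proves the bound on $\delta$.

To check (L) and (M), let $\epsilon=(1-\rho_0)/(2L)$, and put
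$$V_0=v_0,\qquad V_{n+1}(x')=v_{n+1}(x')+\epsilon\,|y_n-H_n(z_n)|.$$
By (3.4), the drift inequality holds with $\rho=\rho_0+\epsilon L<1$. The density $\lambda_n(\cdot|y_n)$ has a fixed finite first moment about $z_{n+1}$, and $\mathbb E|Y_n-H_n(z_n)|$ is bounded in $n$. So (L) holds.

If $V_n(x)\le r$ and $V_{n+1}(x')\le r$, then
$$|x'-A_n(x)|\le|x'-z_{n+1}|+L|y_n-H_n(z_n)|+|A_n(z_n)-A_n(x)|\le Cr.$$
Here the last term is bounded by writing $A_n=(A_n-K_nH_n)+K_nH_n$. On a ball of radius $Cr$, the density of $W_n$ lies between two positive constants. This gives (M), and Theorem 1.2 applies. ∎

## 4. Lower bounds

We first show that the order $a/N$ in Theorem 1.1 cannot be improved. By a *simulation method* we mean any procedure that knows the likelihood functions, has access to each signal transition only through $N$ simulated draws, and outputs a probability $\widetilde\ell_p$ before seeing $Y_p$.

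**Proposition 4.1.** *Let $S$ be an even positive integer with $a=2S\le N$, and let $n\ge1$. For every simulation method there is a model with $S$ states and $S$ observation symbols, satisfying (D) with $\lambda_p$ uniform and $\omega_p=a$, such that*
$$\frac1n\sum_{p=1}^n\mathbb E\,\mathrm{Ent}(\ell_p|\widetilde\ell_p)\ge\frac a{192N}.$$

**Proof.** We use Assouad's method. Let $E=F=\{1,\dots,S/2\}\times\{-1,1\}$ and $Y_p=X_p$, with $X_0$ uniform. For $p\ge1$, let $X_p$ be independent of the past, with law
$$\vartheta_p(i,j)=\frac{1+j\,\sigma_{p,i}\,\epsilon}S,\qquad\epsilon^2=\frac S{12N},\qquad\sigma_{p,i}\in\{-1,1\}.$$
Then $k_p\le2/S=a/S^2$, and $\ell_p=\vartheta_p$.

Choose the signs $\sigma_{p,i}$ independently and uniformly. Before $Y_p$ is revealed, the only information on $\vartheta_p$ consists of $N$ independent draws from it. Flipping one sign changes the law of these draws by a relative entropy
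$$\frac{2N\epsilon}S\log\frac{1+\epsilon}{1-\epsilon}\le\frac{6N\epsilon^2}S=\frac12,$$
and hence by at most $1/2$ in total variation. On the two points $(i,\pm1)$, the two candidate laws are at $\mathbb L_1$ distance $4\epsilon/S$. The mean $\mathbb L_1$ error of $\widetilde\ell_p$ on these points is therefore at least $\epsilon/S$, and the total mean error is at least $\epsilon/2$.

By Pinsker's and Jensen's inequalities, the mean entropy is at least $\epsilon^2/8=a/(192N)$ for each $p$. Some choice of the signs does at least as badly as the average. ∎

The last result shows that some modification of the usual algorithm is necessary in Corollary 1.3. A related divergence for diffusion Monte Carlo appears in [2].

**Proposition 4.2.** *Let $X_{n+1}=AX_n+W_n$ and $Y_n=X_n+W'_n$ in dimension one, with $|A|>1$ and standard Gaussian $X_0$, $W_n$, $W_n'$. Consider any $N$-particle filter in which each new particle selects one of the current particles, by any rule, and then moves independently according to the signal transition. Then $\min_i|\xi^i_n-X_n|\to\infty$ almost surely.*

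**Proof.** Let $r_n=\min_i|\xi_n^i-X_n|$, and let $W^i_n$ be the mutation noises. The variables $M_n=\max_i|W^i_n-W_n|$ are i.i.d. and integrable, and $r_{n+1}\ge|A|r_n-M_n$. Therefore
$$|A|^{-p}\,r_{n+p}\ge r_n-\sum_{j\ge0}|A|^{-j-1}M_{n+j}.$$
Choose $R$ such that the series is less than $R-1$ with probability at least $1/2$.

Given the past and $X_{n+1}$, each new particle falls at distance at least $R$ from $X_{n+1}$ with probability at least $\mathbb P(|W_0|\ge R)$, independently of the others. So the conditional probability of the event $\{r_p\to\infty\}$, given the history up to time $n$, is at least $\mathbb P(|W_0|\ge R)^N/2$ for every $n$. By Lévy's zero-one law, this event has probability one. ∎
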